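# A Positive Result Concerning Acute Matrices With The Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandar proved that a 0,1-matrix with $n$ columns needs $\Omega(\min\{k^2,n\})$ rows to satisfy the Restricted Isometry Property (RIP) of order $k$ with constant distortion. We ask whether this bound holds for all *acute* matrices, those whose columns have nonnegative inner products. It does not. For any fixed distortion $D>1$, we show by randomized constructions that there are acute RIP matrices with $O(k^{2-c_0/\log\beta})$ rows when $n\le k^\beta$ for a fixed $\beta\ge2$, and with $O(k^{1/2}n^{2/3}\log^{24}n)$ rows when $k^{3/2}\le n\le k^{9/4}$. Here $c_0>0$ is an absolute constant. Combined with a lower bound essentially due to Kümmerle and Mixon, this shows that acute RIP matrices with $o(n)$ rows exist up to sparsity $n^{2/3}$, within logarithmic factors, and no further. In contrast, for matrices with nonnegative entries we show that Chandar's bound holds even for the rank.

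## 1 Introduction

In compressive sensing, a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries is to be recovered from $Ax$, where $A$ is an $m\times n$ matrix and $m\ll n$. The standard sufficient condition for stable recovery is the restricted isometry property [CT05]. We use the following form of it. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *A matrix $A$ satisfies $(k,D)$-RIP if, after multiplying $A$ by a positive scalar, $\|x\|\le\|Ax\|\le D\|x\|$ for all $k$-sparse $x$.*

For constant $D>1$, random matrices satisfy this with $O(k\log(en/k))$ rows. Chandar [Cha08] showed that 0,1-matrices need $m\ge\min\{k^2/D^4,\,n/D^2\}$, which is attained up to a constant factor by DeVore's matrices [DeV07] for a range of parameters. Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] extended the quadratic row bound to nonnegative matrices of small distortion, and sharpened it by logarithmic factors.

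The RIP depends only on the Gram matrix $A^TA$, so it is unchanged when the columns are rotated. Having entries 0 and 1 is not such a property, and Chandar's proof, which finds a row with many 1's, depends on the coordinates. The evident coordinate-free feature of a 0,1-matrix is that no two columns form an obtuse angle.

**Definition 2.** *A matrix $A$ is acute if $A^TA$ has no negative entry.*

Is acuteness already enough to force the quadratic bound? The closest earlier work is by Kümmerle and Mixon [KM26]. They show that estimates which use only the absolute values of the Gram matrix cannot establish the RIP beyond $k\approx m^{2/3}$ when $m=o(n)$. For acute matrices nothing is lost by taking absolute values, so their argument gives a lower bound of order $\min\{k^{3/2},n\}$. They also construct explicit RIP matrices with $k=m^{2/3-o(1)}$ from a strongly regular graph, but the large inner products in those matrices are negative. Another natural source of acute matrices is columns of the form $\sigma\otimes\sigma$. The near-optimal RIP bounds of Fengler and Jung [FJ19] for such columns require centering them, which destroys acuteness. We know of no earlier acute matrices that beat Chandar's bound by more than a constant factor.

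In this note, we show that acute matrices beat $k^2$ by a power of $k$ whenever $n$ is bounded by a fixed polynomial in $k$ (Theorem 2). We also show that the exponent $3/2$ in the lower bound cannot be increased (Theorem 3). Both constructions are randomized and have entries $\pm1$. On the other hand, rotating the columns into the nonnegative orthant of a space of much larger dimension is not an available explanation: the rank of a nonnegative matrix obeys Chandar's bound (Theorem 1).

## 2 Nonnegative Entries and Acute Angles Both Force Large Rank

We begin with the lower bounds. Part (a) below is the argument of [KM26, Theorem 4], adapted to arbitrary $D$. Part (b) uses Maurey's empirical method.

**Theorem 1.** *Let $2\le k\le n$, and let $A$ be a matrix with $n$ columns that satisfies $(k,D)$-RIP.*

*(a) If $A$ is acute, then $\operatorname{rank}A\ge\frac12\min\{k^{3/2}/D^4,\ n/D^2\}$.*

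*(b) If $A$ has nonnegative entries, then $\operatorname{rank}A\ge\frac12\min\{k(k-1)/D^4,\ n/D^2\}$.*

*Proof.* Scale $A$ as in Definition 1 and let $G=A^TA$, so that $1\le G_{ii}\le D^2$. The vector $(k/n)\mathbf 1$ is an average of indicator vectors of $k$-sets. Hence $\sum_{i,j}G_{ij}=\|A\mathbf 1\|^2\le D^2n^2/k$. We will show that
$$\|G\|_F^2\le D^2\operatorname{tr}G+\kappa\sum_{i,j}G_{ij},\tag{1}$$
with $\kappa=D^2/\sqrt k$ in case (a) and $\kappa=D^2/(k-1)$ in case (b). Since $\|G\|_F^2\ge(\operatorname{tr}G)^2/\operatorname{rank}A$ and $\operatorname{tr}G\ge n$, this gives $1/\operatorname{rank}A\le D^2/n+\kappa D^2/k$, which implies the theorem.

(a) Any $k$ columns of $A$ form a matrix of operator norm at most $D$. So the squares of the $k$ largest entries in row $i$ of $G$ sum to at most $D^2G_{ii}\le D^4$. Every other entry of that row therefore lies in $[0,D^2/\sqrt k]$. Summing over the rows gives (1).

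(b) Let $z\ne0$ be a nonnegative vector. Let $y$ be the average of $k$ independent random vectors, each equal to $\|z\|_1e_i$ with probability $z_i/\|z\|_1$. Then $y$ is $k$-sparse, so
$$\left(1-\tfrac1k\right)\|Az\|^2\le\mathbb E\|Ay\|^2\le D^2\,\mathbb E\|y\|^2=D^2\left(\left(1-\tfrac1k\right)\|z\|^2+\tfrac1k\|z\|_1^2\right).$$
Thus $\|Az\|^2\le D^2\|z\|^2+\kappa\|z\|_1^2$. Now sum over the rows $z$ of $A$. The sums of $\|Az\|^2$, $\|z\|^2$ and $\|z\|_1^2$ are $\|G\|_F^2$, $\operatorname{tr}G$ and $\|A\mathbf 1\|^2$, respectively. This gives (1). □

## 3 Acute Matrices Beat the Quadratic Bound

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $D>1$, $\beta\ge2$ and $2\le k\le n\le k^\beta$. Then there is an acute $m\times n$ matrix with entries $\pm1$ that satisfies $(k,D)$-RIP and has $m\le C\,k^{2-c_0/\log\beta}$, where $C$ depends only on $D$ and $\beta$.*

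Both of our constructions draw their columns at random from a large acute set, so we first prove a lemma about such samples. Set
$$\delta=\frac{D^2-1}{D^2+1},\qquad N=2n,\qquad L=\log_2N,\qquad\gamma=\frac{\delta}{800L^3}.$$

The lemma is in the spirit of results on matrices with independent heavy-tailed columns [GLPT17, Tik18]. Its proof uses the flat RIP of [BDFKK11]. It also encodes a bad set of columns by a small sample, as in Tikhomirov's sparsification argument and the container method of [KW82].

**Lemma 1.** *Let $2\le k\le n$. Let $v$ be a random unit vector in $\mathbb R^m$ with finitely many values, any two of which have nonnegative inner product. Suppose that whenever $u$ is a sum of between 1 and $k$ values of $v$, with repetitions allowed,*
$$\Pr\big[\langle v,u\rangle\ge y\|u\|\big]\le\frac{\gamma^2}{10Ny^2}\qquad\text{for all }y\ge\gamma/\sqrt k.\tag{2}$$
*Then some $m\times n$ matrix whose columns are values of $v$ satisfies $(k,D)$-RIP.*

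*Proof.* Let $\varepsilon=\delta/(4L)$, so that $\gamma=\varepsilon/(200L^2)$. Take independent copies $v_1,\dots,v_N$ of $v$.

*Step 1: two likely events.* By (2) with $y=\gamma$, the expected number of pairs $i<j$ with $\langle v_i,v_j\rangle\ge\gamma$ is at most $N/20$. With probability at least $9/10$ there are at most $n$ such pairs. In that case there is a set $U$ of $n$ indices with $\langle v_i,v_j\rangle<\gamma$ for all distinct $i,j\in U$.

For integers $r,s$ with $200L^2\le s\le k$ and $1\le r\le s$, put
$$\ell=\lceil s/L\rceil,\qquad\lambda=\frac{\varepsilon\ell}{2\gamma\sqrt{rs}}\ge100L.$$
For a sequence $j_1,\dots,j_\ell$ of indices, define the *container*
$$T=\Big\{w:\ \sum_{t=1}^{\ell}\min\{1,\langle w,v_{j_t}\rangle/\gamma\}\ge\lambda/2\Big\},$$
where $w$ ranges over the values of $v$. Call $T$ *bad* if a fresh copy of $v$ satisfies $\Pr[v\in T]\le s/(50N)$, and yet $v_i\in T$ for at least $s$ indices $i$ outside the sequence.

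Conditioning on the $v_{j_t}$ shows that $T$ is bad with probability at most $\binom Ns(s/50N)^s\le16^{-s}$. For each $s$ there are at most $N^{\ell+1}\le N^22^s$ choices of $r$ and the sequence. Summing over $s\ge200L^2$, the probability that some container is bad is less than $1/2$. Fix a sample for which $U$ exists and no container is bad.

*Step 2: flat vectors.* Write $W(I,J)=\sum_{i\in I,j\in J}\langle v_i,v_j\rangle$. We claim that
$$W(I,J)\le\varepsilon\sqrt{|I||J|}\quad\text{for all disjoint }I,J\subseteq U\text{ of size at most }k.\tag{3}$$
Suppose not, and take a counterexample with $|I|+|J|$ minimal. Say $s=|I|\ge r=|J|$. Since $W(I,J)<\gamma rs$, we have $s>\varepsilon/\gamma=200L^2$.

Let $u=\sum_{j\in J}v_j$. By minimality, every $i\in I$ satisfies
$$\langle v_i,u\rangle>\varepsilon\sqrt r\,(\sqrt s-\sqrt{s-1})\ge\tau,\qquad\text{where }\tau=\tfrac\varepsilon2\sqrt{r/s}.$$
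Split $J$ at random into two parts $J_1,J_2$. Minimality also gives
$$\|u\|^2=r+4\,\mathbb E\,W(J_1,J_2)\le r+2\varepsilon r\le4r.$$
So (2), with $y=\varepsilon/(16\sqrt s)$, yields
$$\Pr[\langle v,u\rangle\ge\tau/4]\le\frac{256\gamma^2s}{10N\varepsilon^2}\le\frac{s}{100N}.$$

Now choose $j_1,\dots,j_\ell$ independently and uniformly from $J$. The sum that defines $T$ has independent terms in $[0,1]$. If $w=v_i$ with $i\in I$, no term is truncated, and the mean of the sum is at least $\ell\tau/(\gamma r)=\lambda$. If $\langle w,u\rangle<\tau/4$, the mean is at most $\lambda/4$. By the Chernoff bounds, a vector of the first kind misses $T$, and a vector of the second kind lies in $T$, each with probability at most $e^{-\lambda/12}\le N^{-8}$.

By the union bound and Markov's inequality, some sequence gives a container that holds every $v_i$ with $i\in I$ and satisfies
$$\Pr[v\in T]\le\frac{s}{100N}+2N^{-8}\le\frac s{50N}.$$
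This container is bad, a contradiction. So (3) holds.

*Step 3: all sparse vectors.* Let $A$ have columns $v_i$, $i\in U$, and let $H$ be $A^TA$ with its diagonal set to zero. A nonnegative $k$-sparse vector $z$ with sorted entries $z_1\ge\dots\ge z_k\ge z_{k+1}=0$ is a combination of indicator vectors of sets of size $s$, with coefficients $z_s-z_{s+1}$. Moreover,
$$\sum_s(z_s-z_{s+1})\sqrt s=\sum_sz_s(\sqrt s-\sqrt{s-1})\le\|z\|\sqrt{1+\ln k}.$$
Thus (3) gives $z^THz'\le\varepsilon(1+\ln k)\|z\|\|z'\|$ for nonnegative $k$-sparse $z,z'$ with disjoint supports. Splitting the support of a $k$-sparse vector $x$ at random, we get
$$|x^THx|\le|x|^TH|x|\le2\varepsilon(1+\ln k)\|x\|^2\le\delta\|x\|^2.$$
Since $(1+\delta)/(1-\delta)=D^2$, the lemma follows. □

We can now prove Theorem 2. The tensor square of a real $d$-dimensional vector has only about $d^2/2$ distinct entries, and taking tensor products turns this factor of 2 into a power of $k$. Random tensor products of sign vectors were used in a related way by Alon and Szegedy [AS99].

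*Proof of Theorem 2.* Let $p\ge3$ be an integer and put $d=2(p-1)^2$. For $\sigma\in\{\pm1\}^d$, let $g(\sigma)$ be the vector consisting of the products $\sigma_i\sigma_j$ with $i<j$, followed by $d/2$ ones. It has $d^2/2$ entries, and
$$\langle g(\sigma),g(\sigma')\rangle=\tfrac12\langle\sigma,\sigma'\rangle^2\ge0.$$
Take independent uniform $\sigma^1,\dots,\sigma^t$, and set
$$m=(d^2/2)^t,\qquad v=m^{-1/2}\,g(\sigma^1)\otimes\dots\otimes g(\sigma^t).$$
Any two values of $v$ have nonnegative inner product.

Each coordinate of $\sqrt m\,v$ is a multilinear monomial in the $dt$ signs. A monomial of degree $2j$ occurs in at most $(d/2)^{t-j}$ coordinates. Bonami's inequality [OD14, Chapter 9] states that
$$(\mathbb E|f|^p)^{2/p}\le\sum_S(p-1)^{|S|}\hat f(S)^2$$
for any real function $f$ of independent uniform signs. We apply it to $f=\langle v,u\rangle$, bounding each Fourier coefficient by Cauchy–Schwarz. Since $(p-1)^{2j}=(d/2)^j$, we obtain
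$$(\mathbb E|\langle v,u\rangle|^p)^{2/p}\le\frac{(d/2)^t}{m}\|u\|^2=d^{-t}\|u\|^2.$$

The probability in (2) is therefore at most $(d^ty^2)^{-p/2}$. As $p>2$, it suffices to check (2) for this bound at $y=\gamma/\sqrt k$. It holds there if $d^t\ge k\gamma^{-2}(10N)^{2/p}$. Choose the least such $t$, apply Lemma 1, and multiply the resulting matrix by $\sqrt m$.

With $\eta=1/\log_2d$, we have
$$m=(d^t)^{2-\eta}\le C'\,k^{2-\eta+4\beta/p}\log^{12}k,$$
where $C'$ depends only on $D$, $\beta$ and $p$. We can choose $p=O(\beta^2)$ so that $4\beta/p\le\eta/4$. Then $m\le Ck^{2-\eta/2}$ and $\eta=\Omega(1/\log\beta)$. □

## 4 The Exponent 3/2 Cannot Be Increased

**Theorem 3.** *Let $D>1$, $k\ge2$ and $k^{3/2}\le n\le k^{9/4}$. Then there is an acute $m\times n$ matrix with entries $\pm1$ that satisfies $(k,D)$-RIP and has*
$$m\le C\,k^{1/2}n^{2/3}\log^{24}n,$$
*where $C$ depends only on $D$.*

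As in [KM26], we start from a strongly regular graph. We use a different graph, and we thin it by a random subgroup. In this section, the constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Let $q=2^e$. Write the points of $V=\mathbb F_q^{16}$ as triples $(a,B,c)$, where $a\in\mathbb F_q$, $B$ is an alternating $5\times5$ matrix, and $c\in\mathbb F_q^5$. Let $\operatorname{Pf}(B)\in\mathbb F_q^5$ be the vector whose $i$th entry is the Pfaffian of $B$ with row and column $i$ deleted. The cone of *pure spinors* is
$$X=\{(a,B,c):\ ac=\operatorname{Pf}(B),\ Bc=0\}.$$
The Cayley graph of $(V,+)$ with connection set $X\setminus\{0\}$ is the affine half spin graph $VD_{5,5}(q)$. We use two known facts about it; see [BV22, Section 3.3.3] and [Lie87, Lemma 2.9].

**(F1)** The $\mathbb F_q$-linear automorphisms of $V$ that preserve $X$ act transitively on $X\setminus\{0\}$.

**(F2)** The graph has valency $(q^8-1)(q^3+1)$, and its other eigenvalues are $q^8-q^3-1$ and $-q^3-1$. In particular, $\sum_{x\in X\setminus\{0\}}\chi(x)\ge-(q^3+1)$ for every character $\chi:V\to\{\pm1\}$.

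The proof of Theorem 3 needs three lemmas. For $x\in X$, write $X_x=\{y\in X:x+y\in X\}$.

**Lemma 2.** *Let $x,x',x''\in X\setminus\{0\}$.*

*(a) If $x+x'\notin X$, then $|X_x\cap X_{x'}|=O(q^5)$.*

*(b) If $x,x'$ are linearly independent over $\mathbb F_q$, then $|X_x\cap X_{x'}|=O(q^6)$.*

*(c) If $x,x',x''$ are linearly independent over $\mathbb F_q$, then $|X_x\cap X_{x'}\cap X_{x''}|=O(q^5)$.*

*Proof.* By (F1) we may assume $x=(1,0,0)$. The equations of $X$ then give
$$X_x=\{(a,B,0):\operatorname{Pf}(B)=0\}=\{(a,B,0):\operatorname{rank}B\le2\}.$$
Up to scalars, the alternating matrices of rank 2 correspond, through their column spaces, to the lines of the projective space $\mathbb P^4(\mathbb F_q)$. A sum of two such matrices has rank at most 2 exactly when their lines meet. Write $x'=(a',B',c')$, and let $(a,B,0)\in X_x\cap X_{x'}$.

In case (a) we have $c'\ne0$. The equation $(B+B')c'=0$ gives $Bc'=0$. So either $B=0$, or the line of $B$ is one of the $O(q^4)$ lines in a fixed hyperplane. This leaves $O(q^5)$ choices of $B$, and the equation $(a+a')c'=\operatorname{Pf}(B+B')$ determines $a$.

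For (b) and (c), part (a) lets us assume that $x'$, and in case (c) also $x''$, lies in $X_x$. Then $B'$ has rank 2, and either $B=0$ or the line of $B$ meets the line of $B'$. There are $O(q^4)$ lines that meet a given line. In case (c), the points $x'$ and $x''$ give distinct lines, and $O(q^3)$ lines meet both. Each line accounts for at most $q^2$ pairs $(a,B)$. □

The next lemma uses a moment argument familiar from the analysis of linear hashing (cf. [ADMPT99]).

**Lemma 3.** *Let $q$ be sufficiently large, and let $\theta$ be a power of 2 with $q^{-3}\le\theta\le q^{-2}$. There is a subgroup $\Gamma$ of $(V,+)$ such that $Y=(X\cap\Gamma)\setminus\{0\}$ has size $\Theta(\theta q^{11})$, and*
$$|S\cap\Gamma|=O(\max\{\theta|S|,q\})$$
*whenever $S$ is an intersection of two or three sets $X_x$, or a two-dimensional $\mathbb F_q$-subspace of $V$.*

*Proof.* Let $\Gamma$ be the kernel of a uniformly random $\mathbb F_2$-linear map from $V$ to an $\mathbb F_2$-space of size $1/\theta$. Vectors that are independent over $\mathbb F_2$ lie in $\Gamma$ independently, each with probability $\theta$. Any two distinct nonzero vectors are independent over $\mathbb F_2$. So Chebyshev's inequality gives the size of $Y$ with probability $1-o(1)$.

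Fix $S$ and let $Z=|S\cap\Gamma|$. If $Z\ge q=2^e$, then $S\cap\Gamma$ contains at least $(Z/2)^e$ ordered $e$-tuples that are independent over $\mathbb F_2$. The expected number of such tuples is at most $(\theta|S|)^e$. Therefore
$$\Pr\big[Z\ge2^{51}\max\{\theta|S|,q\}\big]\le2^{-50e}=q^{-50}.$$
There are at most $q^{49}$ sets $S$, so a union bound finishes the proof. □

Fix $\Gamma$ and $Y$ as in Lemma 3, and put $R=\theta q^5$. Note that $q\le R$ and $\theta q^7\le R^2$. Inside $\Gamma$, the three bounds of Lemma 2 become $O(R)$, $O(\theta q^6)$ and $O(R)$. The following estimate is the heart of the construction.

**Lemma 4.** *Every $f:V\to\mathbb R$ supported on $Y$ satisfies*
$$\Big|\sum_{x,z}f(x)f(z)f(x+z)\Big|=O(\sqrt R)\,\|f\|^3.$$

*Proof.* We may assume that $f\ge0$ and $\|f\|=1$. For $z\in Y$, define
$$Y_z=\{x\in Y:x+z\in Y\},\qquad F_z(x)=f(x)f(x+z),\qquad h(z)=\sum_xF_z(x).$$
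Then $F_z$ is supported on $Y_z$, and $\sum_z\|F_z\|^2\le1$. By Cauchy–Schwarz, it is enough to show that
$$Q:=\sum_{z\in Y}h(z)^2=\sum_{z\in Y}\ \sum_{x,x'\in Y_z}F_z(x)F_z(x')$$
is $O(R)$. We split the triples $(z,x,x')$ into three classes.

First, suppose that $x+x'\notin X$. We use
$$F_z(x)F_z(x')\le\tfrac12f(x)^2f(x')^2+\tfrac12f(x+z)^2f(x'+z)^2.$$
The map $(z,x,x')\mapsto(z,x+z,x'+z)$ permutes this class, so the two terms have the same sum. Given $x$ and $x'$, the point $z$ lies in $X_x\cap X_{x'}\cap\Gamma$, which has size $O(R)$. So this class contributes $O(R)$.

Second, suppose that $x+x'\in X$ and that $x$ or $x'$ lies in $\mathbb F_qz$. For each $z$, these terms contribute at most $2\sqrt q\,\|F_z\|\,h(z)$.

For each $z$, the remaining terms contribute $F^TMF$. Here $F$ is the restriction of $F_z$ to $Y_z\setminus\mathbb F_qz$, and $M$ is the symmetric 0,1-matrix on this set with $M_{x,x'}=1$ exactly when $x+x'\in X$. We have
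$$(M^2)_{x,x'}\le|X_z\cap X_x\cap X_{x'}\cap\Gamma|.$$
This is $O(R)$ if $z,x,x'$ are linearly independent. Otherwise $x'$ lies in the span of $z$ and $x$, and the bound is $O(\theta q^6)$. By Lemma 3, each row and each column of $M^2$ has only $O(q)$ entries of the latter kind. Hence
$$\|MF\|^2\le O(R)\,h(z)^2+O(\theta q^7)\,\|F_z\|^2.$$
Since $\theta q^7\le R^2$, it follows that
$$F^TMF\le\|F\|\,\|MF\|\le O(\sqrt R)\,\|F_z\|\,h(z)+O(R)\,\|F_z\|^2.$$

Add the three classes, sum over $z$, and use $\sum_z\|F_z\|h(z)\le\sqrt Q$. This gives $Q\le O(R)+O(\sqrt{RQ})$, so $Q=O(R)$. □

*Proof of Theorem 3.* Put $K=\theta q^8$, which may be any power of 2 between $q^5$ and $q^6$. Let
$$m=|Y|+q^3+1=\Theta(Kq^3),\qquad\alpha=\frac{q^3+1}m=\Theta(1/K).$$
For a character $\chi$ of $V$, let $v_\chi\in\mathbb R^m$ consist of the numbers $\chi(x)$, $x\in Y$, followed by $q^3+1$ ones, all divided by $\sqrt m$. Let $v=v_\chi$ for a uniformly random $\chi$.

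The indicator function of $\Gamma$ is the average of the characters $\psi$ that are trivial on $\Gamma$. So by (F2),
$$m\langle v_\chi,v_{\chi'}\rangle=q^3+1+\mathbb E_\psi\sum_{x\in X\setminus\{0\}}(\chi\chi'\psi)(x)\ge0.$$

Next we check (2). Let $u$ be a sum of $r\le k$ values of $v$. Their inner products are nonnegative, so $\|u\|^2\ge r$. Write $Z=\langle v,u\rangle/\|u\|=b+\Phi$, where
$$b=\frac{\alpha r}{\|u\|}\le\alpha\sqrt k,\qquad\Phi=\sum_{x\in Y}f(x)\chi(x),\qquad f(x)=\frac{u_x}{\sqrt m\,\|u\|}.$$
Then $\mathbb E\Phi^2=\|f\|^2\le1/m$. Also $\mathbb E\Phi^3$ is the sum in Lemma 4, and $R=K/q^3$, so
$$\mathbb E\Phi^3=O(\sqrt R\,m^{-3/2})=O\big(1/(Kq^6)\big).$$

Suppose that $\alpha k\le\gamma/2$, and let $y\ge\gamma/\sqrt k$. Then $b\le y/2$, so $Z\ge y$ implies $\Phi^2Z\ge y^3/4$. Acuteness gives $Z\ge0$, so Markov's inequality applies to $\Phi^2Z$:
$$\Pr[Z\ge y]\le\frac4{y^3}\big(\mathbb E\Phi^3+b\,\mathbb E\Phi^2\big)=O\left(\frac1{\gamma y^2}\Big(\frac{\sqrt k}{Kq^6}+\frac{k}{K^2q^3}\Big)\right).$$
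Thus there is an absolute constant $C_1$ such that (2) holds whenever
$$C_1k\le\gamma K,\qquad C_1n\sqrt k\le\gamma^3Kq^6,\qquad C_1nk\le\gamma^3K^2q^3.\tag{4}$$

It remains to choose $q$ and $K$. Let $q_0=n^{1/9}$ and $K_0=n^{1/3}k^{1/2}$. The hypothesis $k^{3/2}\le n\le k^{9/4}$ gives $q_0^5\le K_0\le q_0^6$ and $k\le K_0$. We also have
$$K_0q_0^6=n\sqrt k,\qquad K_0^2q_0^3=nk.$$
Let $\Lambda=C_2/\gamma$, where $C_2\ge64$ is a large absolute constant. Choose powers of 2 with
$$\Lambda q_0\le q<2\Lambda q_0,\qquad32\Lambda^5K_0\le K<64\Lambda^5K_0.$$
Then $q$ is large enough for Lemma 3, we have $q^5\le K\le q^6$, and (4) holds. Lemma 1 now gives the required matrix, after scaling by $\sqrt m$. Its number of rows is
$$m=O(\Lambda^8K_0q_0^3)=O(\delta^{-8}k^{1/2}n^{2/3}\log^{24}n).\qquad□$$

## 5 Conclusion

Fix $D>1$. By Theorem 3, acute matrices with $(k,D)$-RIP and $o(n)$ rows exist whenever $k=o(n^{2/3}/\log^{48}n)$; if $k<n^{4/9}$, first increase $k$ to $\lceil n^{4/9}\rceil$. By Theorem 1(a), they do not exist when $k=\Omega(n^{2/3})$. For nonnegative matrices, compression already fails at $k=\Omega(\sqrt n)$. For example, at $k=\lceil\sqrt n\,\rceil$ a nonnegative RIP matrix has rank $\Omega(n)$, while an acute one can have $O(n^{11/12}\log^{24}n)$ rows. The quadratic bound is therefore a consequence of nonnegative coordinates, and not of nonnegative inner products alone.

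Two questions remain open. Our constructions are not explicit. Also, for $n=k^\beta$ with $\beta>3/2$ fixed, we have not determined the optimal exponent of $k$ in $m$. It is at least $3/2$. It is at most $1/2+2\beta/3$ when $\beta\le9/4$, and at most $2-c_0/\log\beta$ when $\beta\ge2$. We do not know whether it tends to 2 as $\beta$ grows.
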